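# Sharp Bounds for Safe Policy Learning, and When They Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized treatment policies are often evaluated from a confounded observational study together with randomized trials that each record only some covariates. For two such trials, Joshi, Zhang and Bareinboim derived a four-term lower bound on treatment effects and stated that it is sharp. We show that it is sharp only when the outcome and both covariates are binary. We give a closed form that dominates it and is sharp as soon as one of the three is binary. For binary outcomes, we then approximate the sharp bound on an entire policy with an error that does not depend on the covariate spaces. This yields a safe learning algorithm whose certificates have optimal sample complexity up to one logarithm. Finally, we classify all collections of trials. Sharp bounds are learnable from polynomially many samples exactly when there is one trial, or two trials and a binary outcome. Every other case requires exponentially many.

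## 1 Introduction

Before a new treatment policy replaces standard care, one wants evidence that it will do better. Observational records contain many covariates but may be confounded. Trials remove confounding but may omit covariates that the policy uses. Even together, these sources usually only bound the policy's value.

Closest to our work, Joshi, Zhang and Bareinboim [1] combine an observational study with two trials that record different covariates. They bound the effect in each covariate cell and learn a policy from the sum of these bounds. General programming methods compute sharp bounds from exactly known finite distributions [3, 4, 5], and Voronin's regularized duals estimate them consistently [6, 7]. To our knowledge, it was not known how much regularization loses in this problem, or how many samples sharpness costs when covariates take many values. Appendix A discusses related work.

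We make four contributions. (1) We strictly improve the bound of [1, Thm. 1] and determine exactly when each bound is sharp, which corrects [1, Thm. 2]. (2) For binary outcomes, we prove that formulas with coefficients at most $\Lambda$ come within $O(1/\Lambda)$ of the sharp bound on any policy, under a bounded-density condition that allows continuous covariates. (3) We obtain a safe learning algorithm and the minimax rate for estimating sharp bounds, up to a logarithm. (4) We prove a polynomial-versus-exponential dichotomy covering every collection of trials and every finite outcome. Full proofs are in Appendices B and C.

## 2 Preliminaries

Write $\Omega_V$ for the domain of a variable $V$, $\neg v$ for the event $V\ne v$, and $e_y$ for the unit vector at $y$. For a signed measure $h$, let $h(w)=\int w\,dh$, and let $\|h\|$ be the total mass of $|h|$.

The action $X$ takes finitely many values, at least two. The outcome $Y$ takes $k\ge2$ values. The covariates $\mathbf C$ precede the action and have finite domains unless stated otherwise. Confounding is unrestricted, as in [1]. A structural causal model (SCM) therefore amounts to an arbitrary joint law of $(\mathbf C,X,(Y_x)_x)$, with $Y=Y_X$. We write $P_x,\mathbb E_x$ for the law of $(Y_x,\mathbf C)$ and its expectation.

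A *design* is a family $\mathbf C_1,\dots,\mathbf C_J\subseteq\mathbf C$ in which no member contains another. The *data* are
$$P(X,Y,\mathbf C)\quad\text{and}\quad P_x(Y,\mathbf C_a),\qquad x\in\Omega_X,\ a\le J.$$
In the *two-block design* of [1], $\mathbf C$ is the disjoint union of $\mathbf C_1$ and $\mathbf C_2$. A *sample of size $N$* consists of $N$ independent draws from each data distribution.

## 3 Worst-Case Effects under Partial Identifiability

Fix an action $x$ and a measurable function $w:\Omega_Y\times\Omega_{\mathbf C}\to[0,1]$.

**Definition 1 (Sharp Bound).** $L(w)$ is the minimum of $\mathbb E_x[w(Y,\mathbf C)]$ over SCMs with the given data. A lower bound is *sharp* if it equals $L(w)$ for all data.

Since $L(w)$ is itself a valid bound, this agrees with [1, Def. 3]. The only unknown part of $P_x$ is the *hidden table*
$$q(y,\mathbf c)=P(Y_x=y,\neg x,\mathbf c)=P_x(y,\mathbf c)-P(x,y,\mathbf c).$$
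The data determine its marginal $u(\mathbf c)=P(\neg x,\mathbf c)$ and its marginals $q_{(a)}$ on $(Y,\mathbf C_a)$. Let $\mathcal K$ be the set of nonnegative measures with $\mathbf C$-marginal $u$, and put
$$\delta(q')=\sum_a\|q'_{(a)}-q_{(a)}\|,\qquad \mathcal Q=\{q'\in\mathcal K:\delta(q')=0\}.$$
A superscript $x$ indicates the action when needed.

**Lemma 1.** *For arbitrary measurable covariates, the hidden tables $(q^x)_x$ of SCMs with the given data range over exactly $\prod_x\mathcal Q^x$.*

Hence $L(w)=\mathbb E[\mathbf 1_{X=x}w]+\min_{q'\in\mathcal Q}q'(w)$. For $Y\in\{0,1\}$, the worst-case improvement of a policy $\pi$ over the baseline is
$$V(\pi)=\sum_xL^x(w_x^\pi)-\mathbb E[Y],\qquad w_x^\pi(y,\mathbf c)=y\,\pi(x\mid\mathbf c).\tag{1}$$

Now take the two-block design and a cell $z=(y,\mathbf c_1,\mathbf c_2)$. Substituting $P_x=P(x,\cdot)+q$ into the four terms of [1, Thm. 1] shows that their maximum is
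$$l=P_x(z)-\min\{q(z),\ q(\neg y,\mathbf c_1,\neg\mathbf c_2),\ q(\neg y,\neg\mathbf c_1,\mathbf c_2),\ q(y,\neg\mathbf c_1,\neg\mathbf c_2)\}.\tag{2}$$

**Example 1.** Let $\mathbf C$ be uniform on $\{1,2\}\times\{1,2,3\}$. Let $X$ be independent of $\mathbf C$ with $P(x)=0.01$, and let $Y_x$ be entry $\mathbf C$ of
$$\begin{pmatrix}1&1&0\\0&1&0\end{pmatrix}.$$
At $z=(1,1,1)$, all four terms in the minimum equal $0.99/6$. So Eq. (2) gives only the natural bound [2], $P_x(Y=1\mid\mathbf C=(1,1))\ge0.01$. Yet the second trial determines columns 2 and 3, and the first trial then determines column 1. The probability is identified and equals $1$.

The construction in [1, Lem. 5] preserves only the pooled probabilities $P_x(y,\mathbf c_a)$ and $P_x(y,\neg\mathbf c_a)$, which is why it misses this information.

## 4 Sharp Bounds from Multiple Distributions

We stay with the two-block design and view $q$ as a three-way table with known two-way marginals. For a box $R=S\times A\times B$, let $\bar R=S^c\times A^c\times B^c$. Their combined mass is identified:
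$$\Phi(R)\triangleq q(R)+q(\bar R)=q_{(1)}(S\times A)-q_{(2)}(S\times B^c)+u(A^c\times B^c).$$
Write $z=(z_1,z_2,z_3)$. For each axis $a\in\{1,2,3\}$, let $\lambda_a$ be the mass of the line through $z$ in direction $a$, which is also identified. Let $\mathcal R_a$ be the family of boxes whose side $a$ is $\{z_a\}^c$ and whose side $b$ contains $z_b$ for both $b\ne a$.

**Theorem 1 (Closed-form Bound).** *Let $Y,\mathbf C_1,\mathbf C_2$ take $k,m,n\ge2$ values, and define*
$$l^\star=P(x,z)+\max\Big\{0,\ \max_{a\le3}\max_{R\in\mathcal R_a}\big(\lambda_a-\Phi(R)\big)\Big\}.$$

1. *In every SCM, $P_x(z)\ge l^\star\ge l$.*
2. *The bound $l^\star$ is sharp if and only if $\min\{k,m,n\}=2$.*
3. *The bound $l$ of [1] is sharp if and only if $k=m=n=2$.*

### 4.1 Bounds on Entire Policies

Even sharp cell bounds should not be summed, because different cells have different worst cases.

**Example 2.** Let $\mathbf C$ be uniform on a $10\times10$ grid, $X$ a fair coin, $Y_1\sim\mathrm{Bernoulli}(0.9)$ and $Y_0\sim\mathrm{Bernoulli}(0.5)$, all independent. The baseline is $0.7$, and treating everyone has identified value $0.9$. However, the hidden success rate $s\in\{0.5,0.9\}$ of any one cell can be lowered to zero. Raise the rest of its row and column by $s/9$, and lower all other cells by $s/81$. A sum of cell bounds therefore certifies at most $0.45$ for any policy.

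We instead bound $L(w)$ directly. Given functions $f_a(y,\mathbf c_a)$, put $\rho=w-\sum_af_a$ and
$$\Psi(w,f)=\sum_a\mathbb E_x[f_a(Y,\mathbf C_a)]+\mathbb E\Big[\mathbf 1_{X=x}\,\rho(Y,\mathbf C)+\mathbf 1_{X\ne x}\min_y\rho(y,\mathbf C)\Big].$$
The trials evaluate the $f_a$, and the natural bound handles the residual $\rho$. Following the regularization idea of [6], define
$$L_\Lambda(w)=\sup\{\Psi(w,f):\|f_a\|_\infty\le\Lambda\text{ for all }a\}.$$

**Definition 2.** An SCM with two trials is *$\kappa$-dominated* if the law of $(\mathbf C_1,\mathbf C_2)$ is at most $\kappa\,\mu_1\otimes\mu_2$ for some probability measures $\mu_1,\mu_2$.

Independent covariates have $\kappa=1$. Covariates with density at most $\kappa$ on a unit cube of any dimension also qualify. The condition does not restrict confounding.

**Theorem 2 (Dimension-free Sharpness).** *Let $J=k=2$, with arbitrary measurable covariates.*

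1. *In every $\kappa$-dominated SCM, for all $w$ and $\Lambda>0$,*
$$0\le L(w)-L_\Lambda(w)\le\frac{\kappa}{2\Lambda}.$$
2. *If $\mathbf C_1$ or $\mathbf C_2$ takes at most $d$ values, then $L_\Lambda=L$ for all $\Lambda\ge d/2$.*
3. *Both statements are optimal up to constants. For $\kappa\ge4$ and integer $\Lambda\ge1$, some $\kappa$-dominated two-block SCM with at most $8\Lambda+2$ values per block has $L(w)-L_\Lambda(w)\ge\min\{1/4,\kappa/(128\Lambda)\}$ for some $w$.*

*Proof (sketch).* By duality, $L_\Lambda$ lets an adversary violate the trial marginals at price $\Lambda\delta$. The adversary's change to the hidden table is a flow between values of $\mathbf C_1$ and $\mathbf C_2$, and its cycles preserve the data. Domination forces most of the acyclic remainder to travel far in a topological order, which limits its mass to $\sqrt{2\kappa\delta}$. The gain is thus at most $\sqrt{2\kappa\delta}-\Lambda\delta\le\kappa/(2\Lambda)$. □

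## 5 Safe Policy Learning with Sharp Bounds

Take the two-block design with $Y\in\{0,1\}$ and at most $d$ values per block. Let $\Pi$ be a closed class of policies. Let $r_N$ be a known upper bound on
$$\max_x\mathbb E\sup_{\pi\in\Pi}\frac1N\sum_{i\le N}\varepsilon_i\,\pi(x\mid\mathbf C^{(i)}),$$
where the $\varepsilon_i$ are independent random signs. One may take $r_N=0$ for a single policy and $r_N=d/\sqrt N$ for all policies. For $\alpha\in(0,1)$, set
$$\zeta=\sqrt{\frac{d+\log(2/\alpha)}{N}},\qquad b_N=|\Omega_X|\,(3r_N+16\Lambda\zeta).$$

**Algorithm 1 (Safe Policy Learning with Sharp Bounds).** The input is a sample of size $N$ and a number $\Lambda\ge1$.

1. Replace expectations by sample means to obtain $\hat\Psi^x$ and $\hat{\mathbb E}[Y]$.
2. Maximize $\sum_x\hat\Psi^x(w_x^\pi,f^x)-\hat{\mathbb E}[Y]-b_N$ over $\pi\in\Pi$ and $\|f_a^x\|_\infty\le\Lambda$. Call the maximizing policy $\hat\pi$ and the maximum $\hat v$.
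3. Deploy $\hat\pi$ if $\hat v>0$. Otherwise keep the baseline.

Step 2 is a linear program when $\Pi$ is a polytope. It is well defined even when no SCM fits the empirical distributions.

**Theorem 3 (Safety and Near-optimality).** *In every SCM, $V(\hat\pi)\ge\hat v$ with probability at least $1-\alpha$. If the SCM is $\kappa$-dominated, $\zeta\le1$ and $\Lambda=\min\{d,\sqrt{\kappa/\zeta}\}$, then with probability at least $1-\alpha$,*
$$V(\hat\pi)\ge\hat v\ge\max_{\pi\in\Pi}V(\pi)-|\Omega_X|\Big(6r_N+33\min\{\sqrt{\kappa\zeta},\,d\zeta\}\Big).$$

The comparison is with the exact maximin objective of [1, Eq. (3)]. Safety does not depend on knowing $\kappa$.

## 6 Sample Complexity of Sharp Bounds

For a class of SCMs on fixed domains, call $\epsilon$ *achievable* if, for every $w$, some estimator is within $\epsilon$ of $L(w)$ with probability at least $3/4$ throughout the class. Let $\epsilon_N$ be the infimum of achievable $\epsilon$ at sample size $N$.

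Lower bounds on $\epsilon_N$ also limit safety certificates. Since $L(w)$ is attained by an SCM with the same data, a uniformly valid lower confidence bound on the true effect is also one on $L(w)$.

**Theorem 4 (Minimax Rate).** *Consider $\kappa$-dominated two-block SCMs with binary outcome and $d$ values per block. Let $\omega(t)=\min\{1,\sqrt{\kappa t},\,dt\}$. There are absolute constants $c,c',d_0>0$ such that, for $d\ge d_0$, $\kappa\ge8$ and $N\ge d\log d$,*
$$c\,\omega\Big(\sqrt{\tfrac{d}{N\log d}}\Big)\le\epsilon_N\le c'\,\omega\Big(\sqrt{\tfrac dN}\Big).$$
*The lower bound holds for the value of one fixed policy, even when the observational distribution is known.*

In this range, accuracy $\epsilon$ costs $(d/\epsilon^2)\min\{d,\kappa/\epsilon\}^2$ samples, up to a factor $O(\log d)$. For fixed $\kappa$ and large $d$, the dependence on accuracy is $\epsilon^{-4}$.

Our last result shows that a third trial or a third outcome value makes the cost exponential.

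**Theorem 5 (Dichotomy).** *Fix $k$ and a design on $p$ covariates. Consider all SCMs in which each covariate takes $d$ values, and let $D=\sum_a|\Omega_{\mathbf C_a}|\le Jd^p$. The following hold with constants $c,c'>0$ depending only on $k$, $p$ and the design.*

1. *If $J=1$ or $J=k=2$, then $\epsilon_N\le c'D^{3/2}/\sqrt N$.*
2. *In every other case, $\epsilon_N\ge c$ whenever $d\ge24$ and $N\le c\,2^{d/24}$. This holds for a single cell probability $P_x(y,\mathbf c)$, with independent covariates, $P(x\mid\mathbf c)=1/2$, and a known observational distribution.*
3. *In all cases, $\epsilon_N\le 2^{c'D}/\sqrt N$.*

In particular, take the setting of [1] with three outcome values and $d$ values per block. Estimating the sharp cell bound to a small constant accuracy then takes $2^{\Theta(d)}$ samples.

## 7 Conclusions

With two trials and a binary outcome, sharp bounds have a closed form for cells, a dimension-free approximation for policies, and polynomial sample complexity. Among designs with more than one trial, this is the only case in which they can be learned uniformly from polynomially many samples.

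Two questions remain. We have not closed the logarithmic gap in Thm. 4. For trials that record several covariates, the exponents in parts 2 and 3 of Thm. 5 differ. Our results are theoretical and, like those of [1], assume that all studies sample the same population.

# Appendix

## A Related Work

**Partial Identification and Inference.** Lem. 1 is the usual reduction to a linear program [3], and its construction is the canonical model of [1]. Li, Litvin and Manski [9] compute bounds from binary subgroup summaries without an observational study. Ji, Lei and Spector [8] use feasible dual solutions for valid inference. Voronin [6, 7] bounds the dual variables and proves validity and consistency for general programs. We borrow this device. The new parts are its optimal uniform error in Thm. 2 and the sample complexities in Thms. 4 and 5.

**Tables, Flows and Tomography.** Bounding a table entry by maximum flow is classical [10], as is the failure of simple bounds in three-way tables [11]. Thm. 1 applies these ideas to the problem of [1]. Lem. 4 is a weighted, measure-theoretic relative of the $O(n\sqrt v)$ edge bound for acyclic flows [13] and of stability bounds for uniquely determined binary images [14]. Lem. 2 is the additivity argument of [16].

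Instability with three projection directions [15] and the universality of three-way tables [12] suggest that three outcomes should be harder than two. Thm. 5 needs more: a constant gap in probability, exponentially close data, independent covariates, and every design. The index pattern in Lem. 7 resembles the counterexamples to dual attainment in [17]. The moment-matching method in Thm. 4 comes from [18, 19].

## B Proofs of Partial Identification

### B.1 Proofs of the Closed-form Bound

**Proof of Lemma 1.** Every compatible SCM has $q^x\in\mathcal Q^x$. Conversely, take any $q'^x\in\mathcal Q^x$ for each $x$. Draw $(\mathbf C,X,Y)$ from the observational law and set $Y_X=Y$. For each $x\ne X$, draw $Y_x=y$ with probability $\frac{dq'^x(y,\cdot)}{du^x}(\mathbf C)$. This SCM has the given data and hidden tables $q'^x$. □

Call $F(y,\mathbf c)=\sum_af_a(y,\mathbf c_a)$ *additive*.

**Lemma 2.** *Let $F$ be additive. If each $q(\cdot,\mathbf c)$ is supported on the maximizers of $F(\cdot,\mathbf c)$, the same holds for every $q'\in\mathcal Q$.*

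*Proof.* We have $q'(F)=q(F)=\sum_{\mathbf c}u(\mathbf c)\max_yF(y,\mathbf c)$. □

**Proof of Theorem 1.** The set $\mathcal Q$ and both bounds treat the three axes of $q$ symmetrically. Every nonnegative table of mass at most one is a hidden table. We may therefore permute axes and pad examples with values of probability zero.

*Part 1.* A box $R\in\mathcal R_a$ contains the line through $z$ in direction $a$, except for $z$ itself. Thus $\lambda_a-q(z)\le\Phi(R)$, which gives validity. For $R=\{y\}^c\times A\times B$, the choices
$$(A,B)=(\{\mathbf c_1\},\Omega_{\mathbf C_2}),\quad(\Omega_{\mathbf C_1},\{\mathbf c_2\}),\quad(\{\mathbf c_1\},\{\mathbf c_2\})$$
give the last three terms of Eq. (2). The term $0$ gives the first.

*Part 2, sufficiency.* Assume $k=2$ and write $z=(y,i,j)$. Build a network on rows and columns. Each cell $(i',j')\ne(i,j)$ contributes an arc $i'\to j'$ of capacity $q(\neg y,i',j')$ and an arc $j'\to i'$ of capacity $q(y,i',j')$.

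Take a flow of value $t\le q(z)$ from row $i$ to column $j$. In each cell $(i',j')\ne(i,j)$, move mass from $\neg y$ to $y$ equal to the net flow $i'\to j'$. In cell $(i,j)$, move mass $t$ from $y$ to $\neg y$. The result lies in $\mathcal Q$ and has entry $q(z)-t$ at $z$.

Every cut has source side $A\cup B^c$ with $i\in A$ and $j\in B$. For $R=\{y\}^c\times A\times B$, its capacity is
$$\Phi(R)-q(\neg y,i,j)=q(z)-(\lambda_1-\Phi(R)).$$
By the max-flow min-cut theorem, the entry can be lowered to $\max\{0,\max_{R\in\mathcal R_1}(\lambda_1-\Phi(R))\}$. With Part 1, this gives sharpness.

*Part 2, necessity.* For $i,j\in\{1,2,3\}$, put mass $1/9$ at $(\operatorname{sign}(j-i),i,j)$, and let $z=(0,2,2)$. Lem. 2 with $F=2y(j-i)-y^2$ shows that $\mathcal Q=\{q\}$.

The terms of $l^\star$ for axis $a$ depend only on the marginals of the table obtained by merging all values other than $z_a$ on that axis. Each merged table can be changed, keeping its marginals, so that it vanishes at $z$:

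- For the outcome axis, move outcome $0$ from the diagonal to a permutation pattern that avoids $(2,2)$.
- For the row axis, change row 2 from $(-1,0,1)$ to $(0,-1,1)$. The merged row contains outcome $0$ in column 1 and outcome $-1$ in column 2. Exchange these two as well.
- For the column axis, use the symmetry $(y,i,j)\mapsto(-y,j,i)$.

By Part 1, every $\lambda_a-\Phi(R)$ is at most $0$. So $l^\star$ misses the identified value by $1/9$.

*Part 3.* In a $2\times2\times2$ table, subtract the minimum in Eq. (2) from the four entries listed there and add it to the other four. This preserves the marginals and attains $l$. If some axis has at least three values, use Example 1 after permuting axes. □

### B.2 Proofs of the Policy Bounds

Lems. 3 and 4 allow arbitrary measurable covariates.

**Lemma 3.** $L_\Lambda(w)=\mathbb E[\mathbf 1_{X=x}w]+\min_{q'\in\mathcal K}\{q'(w)+\Lambda\delta(q')\}$. *In particular, $L_\Lambda\le L$.*

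*Proof.* With $F=\sum_af_a$,
$$\Psi(w,f)=\mathbb E[\mathbf 1_{X=x}w]+\min_{q'\in\mathcal K}\{q'(w)+(q-q')(F)\}.$$
Taking densities identifies $\mathcal K$ with a weakly compact convex subset of $L^2(u)^k$, in which $\mathcal Q$ is weakly closed. Sion's theorem [21] permits exchanging supremum and minimum for a separately affine and continuous function on two convex sets, when the minimizing set is compact. The supremum of $(q-q')(F)$ over $\|f_a\|_\infty\le\Lambda$ is $\Lambda\delta(q')$. □

Let $Z(q')=\inf_{q''\in\mathcal Q}\frac12\|q'-q''\|$. Since $0\le w\le1$ and the tables have equal mass, Lem. 3 gives
$$L(w)-L_\Lambda(w)\le\sup_{q'\in\mathcal K}\{Z(q')-\Lambda\delta(q')\}.\tag{3}$$

**Lemma 4 (Repair).** *Let $J=k=2$, $q'\in\mathcal K$ and $\delta=\delta(q')$. Under $\kappa$-domination, $Z(q')\le\sqrt{2\kappa\delta}$. If $\mathbf C_1$ or $\mathbf C_2$ takes at most $d$ values, then $Z(q')\le d\delta/2$.*

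*Proof.* Put $h=q'(1,\cdot)-q(1,\cdot)$. Then $|h|\le u$, and the norms of the two marginals of $h$ sum to $\delta/2$. We seek $s:\Omega_{\mathbf C}\to[0,1]$ such that $sh$ has zero marginals and $W=\int(1-s)\,d|h|$ obeys the claimed bound. Then $q''(1,\cdot)=q(1,\cdot)+sh$ defines a member of $\mathcal Q$ with $\frac12\|q'-q''\|=W$.

*Step 1: cancel cycles.* Fix finite measurable partitions of $\Omega_{\mathbf C_1}$ and $\Omega_{\mathbf C_2}$, and take their parts as vertices. For parts $A,B$, give the arc $A\to B$ weight $h^+(\mathbf C_1\in A,\mathbf C_2\in B)$. Give $B\to A$ the corresponding $h^-$ mass. The absolute net inflows sum to at most $\delta/2$.

Subtract weight around directed cycles until the arcs of positive weight form an acyclic graph. Call the remaining weights $g_{vv'}$. Net inflows are unchanged. Each arc corresponds to one side of the Hahn decomposition of $h$ within a rectangle. On that set, let $s$ be the fraction of the arc's weight that was subtracted. Then $sh$ gives mass zero to every part, and $W=\sum g_{vv'}$.

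*Step 2: the bound in $d$.* The acyclic flow decomposes into simple paths of total weight at most $\delta/4$. Each path has at most $2d$ arcs, so $W\le d\delta/2$.

*Step 3: the bound in $\kappa$.* Give each vertex $v$ an interval $I_v$ whose length is its $\mu_1$- or $\mu_2$-mass. Arrange these intervals in topological order so that they fill $[-1,1]$, and let $m_v$ be their midpoints. Then
$$\sum_{v\to v'}g_{vv'}(m_{v'}-m_v)=\sum_vm_v\cdot(\text{net inflow at }v)\le\delta/2.$$
Spread each $g_{vv'}$ uniformly over $I_v\times I_{v'}$. Domination gives $g_{vv'}\le\kappa|I_v||I_{v'}|$. We obtain a measure of mass $W$ and density at most $\kappa$ on $\{-1\le t\le t'\le1\}$, and the left side above is its integral of $t'-t$. The strip $0\le t'-t\le r$ has area at most $2r$. Hence
$$\frac\delta2\ge\int_0^\infty(W-2\kappa r)_+\,dr=\frac{W^2}{4\kappa}.$$

*Step 4: remove the partitions.* For each pair of partitions, consider the functions $0\le s\le1$ that balance every part and satisfy the bound on $W$. They form a nonempty weakly compact subset of $L^2(|h|)$. Common refinements show that these subsets have the finite intersection property. Any $s$ in their intersection makes both marginals of $sh$ zero. □

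**Proof of Theorem 2.** Parts 1 and 2 follow from Eq. (3), Lem. 4, and $\sup_{\delta\ge0}(\sqrt{2\kappa\delta}-\Lambda\delta)=\kappa/(2\Lambda)$.

For Part 3, let $\ell=8\Lambda$ and $\gamma=\min\{1/(2\ell),\kappa/(8\ell^2)\}$. Put covariate mass $\gamma$ on $(i,i-1)$ and on $(i,i)$ for $1\le i\le\ell$. Put the remaining mass on a separate cell $(*,*)$. Let each $\mu_a$ give mass $1/2$ to $*$ and be uniform on the other values. This shows $\kappa$-domination.

Let $X\ne x$ always. Let $Y_x=1$ exactly on the cells $(i,i)$, $1\le i\le\ell$, and let $w$ indicate $y=1$ on these cells. Starting from column $0$, the marginals determine each cell in turn, so $L(w)=\ell\gamma$. Flipping the outcome in all $2\ell$ cells gives a table $q'$ with $q'(w)=0$. Only the marginals of columns $0$ and $\ell$ change, and $\delta(q')=4\gamma$. By Lem. 3, $L_\Lambda(w)\le4\Lambda\gamma=\ell\gamma/2$. □

**Lemma 5.** *For finite domains, $L_\Lambda=L$ if $\Lambda\ge(2J+1)^{kD/2}$. When $J=1$, it suffices that $\Lambda\ge k/2$.*

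*Proof.* Linear programming duality gives $f$ with $\Psi(w,f)=L(w)$. For this $f$, fix minimizers $y(\mathbf c)$ of $\rho(\cdot,\mathbf c)$. Consider the polyhedron of all $f\in\mathbb R^{kD}$ with $\rho(y(\mathbf c),\mathbf c)\le\rho(y,\mathbf c)$ for all $y,\mathbf c$. On it, $\Psi$ is affine, so its maximum is attained on an entire minimal face.

That face contains a point whose coordinates solve a nonsingular square subsystem of the constraints, with the other coordinates zero. Each constraint has at most $2J$ nonzero coefficients, all $\pm1$, and a right side in $[-1,1]$. In Cramer's rule the denominator is a nonzero integer. Hadamard's inequality bounds the numerator by $(2J+1)^{kD/2}$.

For $J=1$, write each $q'(\cdot,\mathbf c)-q(\cdot,\mathbf c)$ as transfers from outcomes that lose mass to outcomes that gain it. For each $\mathbf c_1$, these transfers form a flow on $\Omega_Y$. Decompose it into cycles and an acyclic remainder. Performing only the cyclic transfers gives a table in $\mathcal Q$. The remainders consist of paths with fewer than $k$ arcs and total weight $\delta/2$. Thus $Z(q')\le k\delta/2$, and Eq. (3) applies. □

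## C Proofs of the Learning Guarantees

### C.1 Upper Bounds

For a class $\mathcal W$ of functions $w$, let $r(\mathcal W)=\mathbb E\sup_w\frac1N\sum_{i,y}\varepsilon_{iy}w(y,\mathbf C^{(i)})$. This is zero for a single function.

**Lemma 6.** *For either sign, with the supremum over $w\in\mathcal W$ and $\|f_a\|_\infty\le\Lambda$,*
$$\mathbb E\sup\pm(\hat\Psi-\Psi)\le2\sqrt2\,r(\mathcal W)+(2\sqrt2\,k+\sqrt k)\,\Lambda\sum_a\sqrt{|\Omega_{\mathbf C_a}|/N}.$$
*Changing one observational draw changes the supremum by at most $(1+2J\Lambda)/N$. Changing one trial draw changes it by at most $2\Lambda/N$.*

*Proof.* Trial $a$ contributes at most $\Lambda$ times the expected $\ell_1$ error of its empirical law. That error is at most $\sqrt{k|\Omega_{\mathbf C_a}|/N}$.

Each observational summand is a function $\phi_i$ of $\rho(\cdot,\mathbf C^{(i)})\in\mathbb R^k$ that is $1$-Lipschitz in the Euclidean norm. For such functions, Maurer's inequality [20] states that
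$$\mathbb E\sup_\rho\sum_i\varepsilon_i\phi_i(\rho(\cdot,\mathbf C^{(i)}))\le\sqrt2\,\mathbb E\sup_\rho\sum_{i,y}\varepsilon_{iy}\rho(y,\mathbf C^{(i)}).$$
Symmetrization costs a factor of two. Now split $\rho=w-\sum_af_a$. Grouping draws by $\mathbf c_a$ and using Cauchy–Schwarz bounds the expected supremum for $f_a$ by $k\Lambda\sqrt{N|\Omega_{\mathbf C_a}|}$. The last two claims follow from the ranges of the summands. □

For fixed $w$ and $\Lambda\ge1$, McDiarmid's inequality now gives, with probability at least $3/4$,
$$\big|\sup_f\hat\Psi(w,f)-L_\Lambda(w)\big|\le c_{k,J}\,\Lambda\sqrt{D/N}.\tag{4}$$
For the upper bound in Thm. 4, combine Eq. (4) with Thm. 2, taking $t=\sqrt{d/N}$ and $\Lambda=\min\{d,\sqrt{\kappa/t}\}$. The bound $\epsilon_N\le1$ is trivial. Parts 1 and 3 of Thm. 5 follow from Eq. (4), Part 2 of Thm. 2, and Lem. 5.

**Proof of Theorem 3.** Let $n_X=|\Omega_X|$. Consider the supremum of either one-sided error of $\sum_x\hat\Psi^x-\hat{\mathbb E}[Y]$. By Lem. 6, its mean is at most $n_X(3r_N+15\Lambda\sqrt{d/N})$. Its squared bounded differences sum to at most
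$$\frac{(5n_X\Lambda+1)^2+8n_X\Lambda^2}{N}\le\frac{40n_X^2\Lambda^2}{N}.$$
By McDiarmid's inequality, it exceeds its mean by more than $5n_X\Lambda\sqrt{\log(2/\alpha)/N}$ with probability at most $\alpha/2$. Since $15^2+5^2<16^2$, the uniform absolute error is at most $b_N$ with probability at least $1-\alpha$.

On this event, Eq. (1) and Lem. 3 give $V(\hat\pi)\ge\hat v$. Also, for every $\pi\in\Pi$,
$$\hat v\ge\sum_xL^x_\Lambda(w_x^\pi)-\mathbb E[Y]-2b_N.$$
By Thm. 2, replacing $L_\Lambda$ by $L$ costs nothing if $\Lambda=d$, and at most $n_X\sqrt{\kappa\zeta}/2$ otherwise. □

### C.2 Lower Bound for Binary Outcomes

We use the following fact [18, 19]. There is an absolute $b\in(0,1]$ such that, for every $K\ge1$, two laws $\nu_0,\nu_1$ on $[-1,1]$ have equal moments up to order $K$ and satisfy
$$\textstyle\int|\xi|\,d\nu_1-\int|\xi|\,d\nu_0\ge b/K.$$
Mixing $\nu_1$ with $\nu_0$, we may assume that the difference equals $\Delta=b/K$. Put $a_0=\int|\xi|\,d\nu_0$ and
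$$G=\lfloor d/4\rfloor,\qquad K=\lceil\log_2(8G)\rceil,\qquad\theta=\tfrac19\sqrt{GK/N},\qquad\gamma=\theta\Delta,$$
$$\ell=\Big\lfloor\min\Big\{\frac d2,\ \sqrt{\frac{\kappa}{8\gamma}},\ \frac1{8\gamma}\Big\}\Big\rfloor.$$
Since $GK\le d\log d\le N$, we have $\gamma\le\theta\le1/9$ and $\ell\ge1$.

**Step 1: covariates.** The columns are $0,\dots,\ell$ and $*$. There are two kinds of rows, at most $d$ in total.

- *Chain row* $i\in\{1,\dots,\ell\}$ has mass $\gamma$ in each of columns $i-1$ and $i$.
- *Probe row* $(g,\pm)$, for $g\le G$, has total mass $r=(1-2\ell\gamma)/(2G)\in[3/(8G),1/(2G)]$. It has mass $\eta=\theta/(2G)$ in each of columns $0$ and $\ell$, and the rest in column $*$.

Let $\mu_1$ give $1/(2\ell)$ to each chain row and $1/(4G)$ to each probe row. Let $\mu_2$ give at least $1/4$ to each of $0,\ell,*$ and at least $1/(4\ell)$ to every other column. Since $\gamma\le\kappa/(8\ell^2)$ and $\kappa\ge8$, the law is $\kappa$-dominated.

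**Step 2: outcomes.** Let $X$ be independent of $\mathbf C$ with $P(x)=1/2$. Given $X=x$ and $\mathbf C$, let $Y_x$ be a fair coin. Let all other potential outcomes be $0$. It remains to choose
$$t(\mathbf c)=P(Y_x=1,\mathbf c\mid\neg x)\in[0,P(\mathbf c)].$$
For $\xi\in[-1,1]^G$, prescribe its sums as follows.

| Row or column | Sum of $t$ |
|---|---|
| each chain row, and columns $1,\dots,\ell-1$ | $\gamma$ |
| probe row $(g,\pm)$ | $\eta(1\pm\xi_g)$ |
| column $0$ | $\gamma+\theta a_0/2$ |
| column $\ell$ | $\theta-\theta a_0/2$ |
| column $*$ | $0$ |

The first line forces $t(i,i)=v$ and $t(i,i-1)=\gamma-v$ for a common $v\in[0,\gamma]$. Probe pair $g$ can put any mass in $[\eta|\xi_g|,\eta(2-|\xi_g|)]$ into column $0$. That column requires total probe mass $v+\theta a_0/2$, and the constraint on column $\ell$ then holds automatically. With $A=G^{-1}\sum_g|\xi_g|$, the feasible values of $v$ are exactly
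$$[0,\gamma]\cap\big[\theta(A-a_0)/2,\ \theta(2-A-a_0)/2\big].$$
This set is nonempty whenever $A-a_0\le2\Delta$.

Let $w$ indicate $y=1$ on the cells $(i,i)$. Then $\mathbb E_x[w]$ is the value of a policy that assigns $x$ exactly on these cells, and
$$L(w)=\ell\gamma/4+\ell\theta(A-a_0)_+/4.$$
Draw $\xi$ from $\nu_0^{\otimes G}$ or $\nu_1^{\otimes G}$. By Chebyshev's inequality, $|A-\mathbb EA|\le\Delta/4$ except with probability at most $16/(G\Delta^2)$. This is at most $1/16$ for $d\ge d_0$. On these good events the SCM exists, and the values of $L(w)$ under the two priors are separated by at least $\ell\gamma/8$.

**Step 3: indistinguishability.** Only $P_x(Y,\mathbf C_1)$ depends on $\xi$, through
$$P_x(Y=1\mid\mathbf C_1=(g,\pm))=\tfrac14+\sigma(1\pm\xi_g),\qquad\sigma=\eta/(2r)\le\theta.$$
This defines a sampling law for every $\xi$, feasible or not. Condition on which probe pair, if any, each draw falls in. The law of these assignments does not depend on $\xi$, and given them, different pairs are independent under either prior.

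A draw in pair $g$ has density $1+\xi_g\chi$ relative to its law at $\xi_g=0$. Under that law, $\mathbb E\chi=0$ and $\mathbb E\chi^2\le\frac{16}{3}\sigma^2\le6\theta^2$. Expand the product of these densities over the $N_g$ draws in the pair. Distinct monomials are orthogonal, and those of degree at most $K$ have equal coefficients under both priors. By Cauchy–Schwarz, the total variation distance between the two mixtures satisfies
$$\mathrm{TV}_g^2\le\sum_{j>K}\binom{N_g}{j}(6\theta^2)^j.$$
Now $\mathbb E\binom{N_g}{j}\le(N/G)^j/j!$ and $6\theta^2N/G\le K/(4e)$. Using $j!\ge(j/e)^j$ gives $\mathbb E\,\mathrm{TV}_g^2\le\sum_{j>K}4^{-j}\le4^{-K}$. The full mixtures are therefore within $G2^{-K}\le1/8$ in total variation, so every test has total error at least $7/8$.

An estimator achieving $\epsilon<\ell\gamma/16$ would give a test with total error at most $2(1/4+1/16)=5/8$. Hence $\epsilon_N\ge\ell\gamma/16\ge\omega(\gamma)/256$. Finally, $\gamma=(b/9)\sqrt{G/(NK)}$ is at least a constant times $\sqrt{d/(N\log d)}$. This proves Thm. 4. □

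### C.3 Lower Bound for All Remaining Designs

We first build a table with entries of constant size and exponentially small marginals.

**Lemma 7.** *For each $T\ge1$ there are a table $h(s,i,j)$, with $s\in\mathbb Z_3$, and a function $\varphi=\varphi_1(s,i)+\varphi_2(s,j)$ with the following properties.*

1. *Each nonzero $h(\cdot,i,j)$ equals $2^{-t}(e_{s'}-e_s)$ for some level $0\le t\le T$, where $s$ is the unique maximizer of $\varphi(\cdot,i,j)$.*
2. *Three cells $(i,j)$ have level $0$, and nine have each other level.*
3. *Every two-way marginal of $h$ has norm at most $6\cdot2^{-T}$.*

*Proof.* The columns are $(s,t)$ for $s\in\mathbb Z_3$ and $0\le t\le T$. There is one row $o$ of level $0$. For $1\le t\le T$, there are three rows $(r,t)$ of level $t$, with $r\in\mathbb Z_3$. Each row $i$ meets three columns $j_s(i)$:
$$j_s(o)=(s,0),\qquad j_s(r,t)=\begin{cases}(s,t)&s=r,\\(s,t-1)&s\ne r.\end{cases}$$
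For a row $i$ of level $t$, set $h(\cdot,i,j_s(i))=(-1/2)^t(e_{s+1}-e_s)$. All other entries are zero.

The sums over the first coordinate vanish, as do the sums along each row. For $t<T$, column $(s,t)$ meets one row of level $t$ and two of level $t+1$, so its sum vanishes too. Each of the three columns with $t=T$ has a sum of norm $2\cdot2^{-T}$. This proves properties 2 and 3.

Define $\beta_0=1$ and $\beta_t=3(-1)^t-2\beta_{t-1}$. On column $j=(s,t)$, set $\varphi_2(s,j)=\beta_t$ and $\varphi_2(s+1,j)=0$. For a row $i$ of level $t$, the three numbers $\varphi_2(s,j_s(i))$ sum to $3(-1)^t$. We can therefore choose $\varphi_1(\cdot,i)$ with
$$\varphi_1(s,i)-\varphi_1(s+1,i)=(-1)^t-\varphi_2(s,j_s(i)),\qquad s\in\mathbb Z_3.$$
Then $\varphi(s,i,j_s(i))-\varphi(s+1,i,j_s(i))=(-1)^t$. Making each $\varphi_2(s+2,(s,t))$ sufficiently negative gives property 1. □

**Lemma 8.** *Suppose $J\ge3$, or $J=2$ and $k\ge3$. Let $n_0=18\cdot2^p$. Using at most $18T+6$ values per covariate, there are a table $H(y,\mathbf c)$ and an additive $F$ with the following properties.*

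1. *Each nonzero $H(\cdot,\mathbf c)$ equals $2^{-t(\mathbf c)}(e_{y'}-e_y)$, where $0\le t(\mathbf c)\le T$ and $y$ is the unique maximizer of $F(\cdot,\mathbf c)$.*
2. *Each level occurs for at least one and at most $n_0$ values of $\mathbf c$.*
3. *For every trial $a$, $\|H_{(a)}\|\le n_02^{-T}$.*

*Proof.* Unused outcomes can be given a very negative value of $F$, so we ignore them.

**Case 1: $J=2$ and $k\ge3$.** Let a covariate in $\mathbf C_1\setminus\mathbf C_2$ carry $i$, and let one in $\mathbf C_2\setminus\mathbf C_1$ carry $j$. Hold the others constant. Take $y=s$, $H=h$ and $F=\varphi$.

**Case 2: $J\ge3$.** We use only outcomes $0$ and $1$. Write $z=(z_1,z_2,z_3)=(s,i,j)$. In each nonzero cell $(i,j)$, subtract from $\varphi$ the average of its values at the two points where $h\ne0$. This gives
$$\psi(z)=\psi_{12}(z_1,z_2)+\psi_{13}(z_1,z_3)+\psi_{23}(z_2,z_3)$$
with $h\psi<0$ on the support of $h$.

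Choose three trials whose intersection $I$ is as large as possible. Let $\mathcal A$ be the set of trials that record all of $I$. Then $|\mathcal A|\ge3$, and each covariate outside $I$ is recorded by at most two trials in $\mathcal A$.

We will label each covariate $v\notin I$ with a set $\Gamma_v\subseteq\{1,2,3\}$. A trial *sees* the union of the labels of its covariates. We require that each trial in $\mathcal A$ sees at most two indices, and that every pair of indices is seen by some trial in $\mathcal A$. Labels not specified below are empty.

Join two trials in $\mathcal A$ if they share a covariate outside $I$. Call a covariate *private* if exactly one trial in $\mathcal A$ records it. A trial of degree at most one has a private covariate, since no trial is contained in another. There are three possibilities.

- If three trials have private covariates, choose one from each and label them $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$.
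- Otherwise, if the graph has a cycle, choose one shared covariate per edge of the cycle. Label these $\{1\},\{2\},\{3\},\dots,\{3\}$ in cyclic order.
- Otherwise, the graph is a forest on at least three vertices with at most two vertices of degree at most one, so it is a path. Choose a private covariate at each end and give the two a common label. They act as an edge that closes the path, and the cycle labeling applies.

For $z$ in the support of $h$ and $\varepsilon\in\{\pm1\}^I$, define $\mathbf c(z,\varepsilon)$ by $c_v=\varepsilon_v$ for $v\in I$ and $c_v=(z_b)_{b\in\Gamma_v}$ otherwise. This map is injective. Each covariate takes at most $|\operatorname{supp}h|=18T+6$ values. Set
$$H(\cdot,\mathbf c(z,\varepsilon))=h(z)\Big(\prod_{v\in I}\varepsilon_v\Big)(e_1-e_0),$$
and $H=0$ elsewhere. Property 2 is immediate.

A trial outside $\mathcal A$ misses some sign $\varepsilon_v$, so its marginal vanishes. A trial in $\mathcal A$ sees at most two coordinates of $z$, so its marginal has norm at most $2^{|I|}\cdot6\cdot2^{-T}$. This proves property 3.

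Finally, set $F(0,\mathbf c)=0$ and $F(1,\mathbf c)=\big(\prod_{v\in I}c_v\big)(\psi_{12}+\psi_{13}+\psi_{23})$. Each term reads its arguments from one trial in $\mathcal A$ that sees the corresponding pair, and is extended arbitrarily to that trial's unused values. Thus $F$ is additive. Property 1 follows from $h\psi<0$. □

**Proof of Theorem 5, Part 2.** Take $T=\lfloor d/24\rfloor$, so that $18T+6\le d$, and take $H,F$ from Lem. 8. Let $E=\{\mathbf c:H(\cdot,\mathbf c)\ne0\}$. Make the covariates independent, with
$$P(C_v=s)\ \propto\sum_{\mathbf c\in E:\,c_v=s}2^{-t(\mathbf c)/p}.$$
Each normalizing constant is at most $Z_0=n_0/(1-2^{-1/p})$. Let $X$ be independent of $\mathbf C$ with $P(x)=1/2$, and fix any conditional law for the observed outcome. With $\sigma=1/(2Z_0^p)$, which does not depend on $d$,
$$u(\mathbf c)\ge\sigma2^{-t(\mathbf c)}\qquad\text{for all }\mathbf c\in E.$$

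Let $q$ put the mass $u(\mathbf c)$ on a maximizer of $F(\cdot,\mathbf c)$, and let $q'=q+\sigma H$. Both lie in $\mathcal K$. They define two SCMs with the same observational law, and we give these SCMs the same hidden tables for all other actions.

Let $w$ indicate a point $(y,\mathbf c)$ where $H=-1$. In the first SCM, Lem. 2 gives $L(w)=P(x,y,\mathbf c)+u(\mathbf c)$. In the second, $L(w)$ is at most the true value $P(x,y,\mathbf c)+u(\mathbf c)-\sigma$.

The two laws for each trial under action $x$ differ in total variation by at most $\frac12\sigma n_02^{-T}\le2^{-T}$. The full samples therefore differ by at most $JN2^{-T}$. If $N<2^{T-1}/J$, every test between the two SCMs has total error greater than $1/2$. An estimator achieving $\epsilon<\sigma/2$ would give a test with total error at most $1/2$. Hence $\epsilon_N\ge\sigma/2$. □
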